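# Scrambled Markov Bridge: Two-Step Generation and a Square-Root Law for Local Rate Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models draw many tokens independently in each step, and pay for this with a gap in the evidence lower bound (ELBO). The Discrete Markov Bridge of Li et al. learns a forward rate matrix $A\mathbf HA^{-1}$, but lets every token evolve separately. We determine what a rate matrix can achieve when it may couple $b$ tokens. We take $\mathbf H$ to be ordinary masking and $A$ to be a random relabeling of scattered blocks of $b$ tokens, drawn without looking at the data. For every distribution on $d$ tokens whose log-likelihood concentrates, **two steps** then give a gap per token of $O(\sqrt{\ln(2b)/b})$, however strong the correlations are. With $K\gtrsim\ln\ln b$ steps the gap per token is $O(1/(K\sqrt b))$. We prove a matching lower bound for all forward processes on blocks of $b$ tokens, including those fitted to the data. For arbitrary distributions, the governing quantity is the cost of rounding the negative log-likelihood up to one of $K$ levels. A single block attains this cost within $O(\log d)$, and this is worst-case optimal for every law of the log-likelihood. A single block also reaches total error $\varepsilon$ in $O((\sqrt V+1)/\varepsilon+\ln\ln d)$ steps, where $V$ is the variance of the log-likelihood. All results assume an exact denoiser.

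## 1 Introduction

A generative model should reproduce a distribution $\mu$ accurately and sample from it quickly. Discrete diffusion models [2, 3] gain speed by generating many tokens at once. Each step ignores the dependence among the tokens it generates, so accuracy falls as steps are removed. The best general guarantees need a number of steps proportional to the total correlation or the dual total correlation of $\mu$ [4, 7, 8, 9]. Both are typically linear in the sequence length.

Li et al. [1] proposed to enlarge the design space by learning the forward process. Their Discrete Markov Bridge (DMB) conjugates a triangular rate matrix $\mathbf H$ by a permutation $A$, and they show that such matrices connect any two positive distributions. On sequences, that construction has exponential size. They therefore assume that tokens evolve independently (*Independent Evolution*) and that the latent law is a product (*Independent Terminal*). This leaves two questions. Can a small rate matrix carry dependent data to a latent that is both informative and nearly a product? How few steps can the best rate matrix achieve?

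We answer both questions with the **Scrambled Markov Bridge (SMB)**. It keeps the form $A\mathbf HA^{-1}$ and the token-factorized decoder, but lets $A$ act on blocks of $b$ randomly chosen positions. The unmasked symbols then form a hash of the sequence. They look like independent noise until their number reaches $-\log\mu(X)$, and shortly afterwards they nearly determine $X$. The sampler only needs to place its steps around this transition.

Our contributions are the following.

- **Accessibility in High Dimension (Section 4.1).** Blocks of constant size carry every distribution with concentrated log-likelihood to a latent that is, per token, nearly lossless and nearly a product.
- **Few-Step Generation (Section 4.2).** We bound the $K$-step ELBO gap of every distribution in terms of the law of its log-likelihood alone. No measure of dependence appears.
- **Optimality (Section 4.3).** We prove matching lower bounds against forward processes chosen with full knowledge of $\mu$. For concentrated log-likelihoods, the optimal worst-case gap per token is $\Theta(1/(K\sqrt b))$ once $K\gtrsim\ln\ln b$. In particular, no learned matrix obeying Independent Evolution can guarantee a small gap in two steps.

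## 2 Preliminaries and Related Works

### 2.1 Forward Processes and the ELBO Gap

Let $X\sim\mu$ take values in $[n]^d$, where $n\ge2$. **All entropies, divergences and occurrences of $\log$ are in base $n$**, so a uniform token has entropy one. The letter $C$ denotes absolute constants that may change from line to line. We write $p(X\mid O)$ for the conditional probability of the realized value of $X$ given $O$.

The *surprisal* is $\iota=-\log\mu(X)$. Its mean is $H(X)$, and its variance $V$ is the *varentropy*. For a random variable $u\in[0,d]$, define the *rounding cost*

$$
\mathcal R_K(u)=\inf_{0\le r_1\le\dots\le r_K=d}\ \mathbb E\big[\min\{r_k:r_k\ge u\}-u\big].
$$

Put $\mathcal R_K(\mu)=\mathcal R_K(\min(\iota,d))$. This is the overhead of padding ideal code lengths to one of $K$ permitted values.

A *$K$-step forward process* $F$ is a Markov chain $Y^K\to Y^{K-1}\to\dots\to Y^0$, where $Y^K$ is an injective function of $X$ and $Y^0$ is constant. Each $Y^k$ has $J\le d$ coordinates, over an alphabet of size $m\ge2$. The generative model draws $Y^1,\dots,Y^K$ in turn, with the coordinates of $Y^k$ independent given $Y^{k-1}$. Its first step is a draw from a product prior, so $K=2$ means one call to the denoiser.

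The negative ELBO minus $H(X)$ is the KL divergence between the forward and generative path laws. It is minimized by the true conditional marginals, and the minimum is

$$
\operatorname{Gap}(\mu,F)=\sum_{k=1}^K \operatorname{TC}(Y^k\mid Y^{k-1}),\qquad
\operatorname{TC}(Y\mid W)=\sum_jH(Y_j\mid W)-H(Y\mid W).
$$

By data processing, the optimal model satisfies $D_{KL}(\mu\,\|\,\text{model})\le\operatorname{Gap}(\mu,F)$.

We call $F$ *$b$-local* if $Y^K_j=X_{B_j}$ for a partition of $[d]$ into blocks $B_j$ of size at most $b$, and every transition acts independently on the $J$ coordinates. The kernels may depend on $j$ and $k$. A DMB observed at finitely many times is $1$-local. This definition lets the decoder model each block jointly, which strengthens our lower bounds.

### 2.2 Related Works

**Step Complexity.** Chen, Cong and Li [4] and Lavenant and Zanella [5] express the error of masked diffusion through an information curve. They obtain, respectively, step counts linear in the total or dual total correlation up to a logarithm, and a gap of $O(d/K)$ for all $\mu$. Wainwright [6] refines the schedules, and [7, 8, 9] extend such guarantees to other tokenwise noises. Chen and Wang [7] separate tokenwise noises by the width of a critical window on random codes. We use the information curve identity, and show that scrambling creates a narrow window for every distribution with concentrated surprisal. Our hard instances also use codes, as do those of [4, 7].

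**Learned Noise and Re-encoding.** Bartosh et al. [10] learn a non-Markovian forward process for few-step generation and evaluate it empirically. In our construction only the schedule depends on the data. The closest construction is MDM-Prime-v2 [11], which shuffles vocabulary indices and splits each token into sub-tokens before masking. Its forward process is $1$-local, so Theorem 4.6 applies to it. Block-factorized decoders are studied in [12], and the effect of tokenization on factorization error in [13].

**Hashing and Source Coding.** Our collision estimates come from Slepian–Wolf coding [14] and the leftover hash lemma [15]. Working with the law of the surprisal is the information-spectrum method [16]. The observation that random positions inherit their share of the chain-rule surprisals is due to Nisan and Zuckerman [17]; see also [18, 19] on local extractors. Lemma C.3 uses the sampling argument of Newman [20].

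## 3 Scrambled Markov Bridge

Assume that $b$ divides $d$, padding with constant tokens if necessary, and put $J=d/b$.

### 3.1 The Rate Matrix

Draw a uniformly random partition of $[d]$ into blocks $B_1,\dots,B_J$ of size $b$. Independently, draw independent permutations $\pi_j$ of $[n]^b$ satisfying

$$
\mathbb P\big(\pi_j(x)_M=\pi_j(x')_M\big)\le n^{-|M|}\qquad\text{for all }x\ne x',\ M\subseteq[b]. \tag{1}
$$

Uniformly random permutations satisfy (1), and Section 5 gives a smaller family. Let $A$ denote all these choices. The scrambled sequence $Z$ is defined by $Z_{B_j}=\pi_j(X_{B_j})$.

On $([n]\cup\{*\})^b$, let $\mathbf H$ be the rate matrix that sends each unmasked symbol to $*$ at rate one. It is upper triangular when states are ordered by their number of masks. Let $A_j$ be the permutation matrix of $\pi_j$, extended by the identity on states containing a mask. Block $j$ evolves under

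$$
Q_j=A_j\mathbf HA_j^{-1}.
$$

After relabeling by the $A_j$, the state at time $\ln(1/t)$ is a sequence $Y_t$ that shows $Z$ on a set $M_t$ and $*$ elsewhere. The sets $M_t$ are nested, and $M_t$ contains each position independently with probability $t$.

A schedule $0=t_0\le\dots\le t_K=1$ gives the forward process $F_A$ with $Y^k=Y_{t_k}$. **Its coordinates are single tokens.** Grouping them into blocks gives a $b$-local process whose gap is no larger.

### 3.2 Score-learning and Sampling

Training and sampling are those of masked diffusion, applied to $Z$.

> **Algorithm 1: SMB**
> 1. Draw $A$ once, independently of the data.
> 2. Learn the marginals $\mathbb P(Z_i=\cdot\mid Y_t)$ by cross-entropy.
> 3. Start from the fully masked sequence. In step $k$, select each masked position independently with probability $(t_k-t_{k-1})/(1-t_{k-1})$. Fill the selected positions independently from their marginals.
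> 4. Apply $\pi_j^{-1}$ to each block.

For $b=d$ we also consider a *counted* variant. Here $A$ includes an independent, uniformly random order of the positions. The latent $Y^k$ shows the first $c_k$ symbols of $Z$ in that order, where $0=c_0\le\dots\le c_K=d$.

## 4 Theoretical Foundations

### 4.1 Accessibility in High Dimension

Let $\nu_t$ give mass $1-t$ to $*$ and mass $t/n$ to each token. The first theorem shows that Independent Terminal can hold approximately while little information is discarded.

**Theorem 4.1 (Local Accessibility).** *For every $\mu$, with $h=H(X)/d$,*

$$
\mathbb E_A\,D_{KL}\big(\operatorname{law}(Y_h\mid A)\,\|\,\nu_h^{\otimes d}\big)=H(X\mid Y_h,A)\le\frac{\sqrt V}{2}+\frac{3d}{\sqrt b}.
$$

The idea is to assign each block a share of the surprisal. Define

$$
\ell_i=-\log\mu(X_i\mid X_{<i}),\qquad L_j=\sum_{i\in B_j}\ell_i .
$$

The blocks interleave, so they cannot be decoded one after another in this order. Nevertheless, the remaining uncertainty is bounded as if block $j$ were a separate message of length $L_j$.

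**Lemma 4.2 (Residual Entropy).** *Fix the partition and a set $M\subseteq[d]$, and let $N_j=|M\cap B_j|$. For every event $E$ determined by $X$,*

$$
\mathbb E\Big[\mathbf 1_E\log\frac1{p(X\mid Z_M,A)}\Big]\le\mathbb E\Big[\mathbf 1_E\sum_{j=1}^J(L_j-N_j)_+\Big]+J .
$$

Since the partition is random, $L_j$ is typically within $O(\sqrt b)$ of $b\iota/d$, whatever the dependence in $\mu$. Appendix A contains both proofs.

### 4.2 Few-Step Generation

The schedules in the next two theorems depend on $\mu$ only through the law of $\iota$.

**Theorem 4.3 (Few-Step Generation).** *For every $\mu$, $b$ and $K$:*

*(a) Some schedule satisfies*

$$
\mathbb E_A\operatorname{Gap}(\mu,F_A)\le\mathcal R_K(\mu)+Cd\sqrt{\frac{\ln(2b)}{b}} .
$$

*(b) If $K\ge C\ln\ln(16b)$, some schedule satisfies*

$$
\mathbb E_A\operatorname{Gap}(\mu,F_A)\le\frac CK\Big(\sqrt V+\frac d{\sqrt b}\Big).
$$

Taking $r_1=\min(d,H(X)+(dV)^{1/3})$ and applying Chebyshev's inequality gives

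$$
\mathcal R_2(\mu)\le2(dV)^{1/3}+\sqrt V. \tag{2}
$$

Hence, whenever $V=o(d^2)$, **two steps achieve a gap of $\varepsilon+o(1)$ per token with $b=O(\varepsilon^{-2}\ln(1/\varepsilon))$**. This block size depends on neither $d$ nor $\mu$. Since the gap is nonnegative, one draw of $A$ meets any of these bounds within a factor of ten with probability at least $0.9$.

With a single block, the total error can also be made small.

**Theorem 4.4 (Single Block).** *For the counted variant, and every $\mu$ and $K$:*

*(a) Some schedule satisfies $\mathbb E_A\operatorname{Gap}(\mu,F_A)\le\mathcal R_K(\mu)+2\log d+5$.*

*(b) If $K\ge C\ln\ln(16d)$, some schedule satisfies $\mathbb E_A\operatorname{Gap}(\mu,F_A)\le C(\sqrt V+1)/K$.*

Appendix B proves both theorems.

### 4.3 Optimality

In both lower bounds, $\mu$ is fixed first and the forward process is chosen afterwards. They therefore hold even if matrix learning finds its global optimum.

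**Theorem 4.5 (Optimality of the Rounding Cost).** *Let $u$ have any law on $\{0,\dots,d\}$. Let $\mathfrak F$ be a family of at most $2^\Lambda$ forward processes with $K$ steps and alphabet size $m$, and put $\Delta=1+\log(dKm(\Lambda+2))$. There are a distribution $\mu$ and a coupling of its surprisal with $u$ such that $\mathbb P(|\iota-u|>C\Delta)\le2/d$ and*

$$
\operatorname{Gap}(\mu,F)\ge\mathcal R_K(\mu)-C\Delta\qquad\text{for all }F\in\mathfrak F .
$$

*The same holds, with $\Delta=1+\log(dKm)$, for the family of all $b$-local $K$-step processes with alphabet size $m$.*

The first statement requires no locality. When $K$, $m$ and the description length $\Lambda$ are polynomial in $d$, it matches Theorem 4.4(a) within $O(1+\log d)$, for every prescribed law of the surprisal.

The term $d/(K\sqrt b)$ is also necessary, even when $V=0$.

**Theorem 4.6 (Optimality in the Block Size).** *Fix $n$, $b$ and $K$, and let $\ln m=o(d)$. For all large $d$, there is a subset of $[n]^d$ whose uniform distribution $\mu$ satisfies*

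$$
\operatorname{Gap}(\mu,F)\ge\frac{d}{22K\sqrt b}
$$

*for every $b$-local $K$-step process $F$ with alphabet size $m$.*

The proof hides a code of random rate on a set of positions of density about $1/\sqrt b$. It freezes other positions so that the total entropy stays constant. A block of size $b$ barely notices the change in the density of frozen positions. The forward process therefore cannot align its steps with the hidden rate. Appendix C proves both lower bounds.

Now fix $m\ge(n+1)^b$ with $\ln m=o(d)$, and define

$$
e_K(b)=\sup_{(\mu_d):\,V=o(d^2)}\ \limsup_{d\to\infty,\ b\mid d}\ \inf_{F\ b\text{-local}}\frac{\operatorname{Gap}(\mu_d,F)}d .
$$

Theorems 4.3 and 4.6, together with (2), give the following.

**Corollary 4.7 (Square-Root Law).** *If $K\ge C\ln\ln(16b)$, then*

$$
\frac1{22K\sqrt b}\le e_K(b)\le\frac C{K\sqrt b}.
$$

*For every $K\ge2$, the lower bound holds and $e_K(b)\le C\sqrt{\ln(2b)/b}$.*

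## 5 Practical Issues and Examples

### 5.1 Cost of the Forward Process

**Space.** If $n$ is a prime power, identify $[n]^b$ linearly with the field of order $n^b$. Let $\pi_j$ be multiplication by a uniform nonzero element. For $x\neq x'$, the difference $\pi_j(x)-\pi_j(x')$ is a uniform nonzero vector, so (1) holds. Storing $A$ then takes the partition and $d$ further symbols.

**Matrix Exponential.** Sampling from $e^{sQ_j}$ takes one field multiplication and $b$ coin flips. No matrix is formed.

### 5.2 Examples

**Uniform Distributions.** The uniform distribution on any set has $V=0$. This covers codes and solution sets of constraint systems. Theorem 4.4 gives total error $\varepsilon$ in $O(1/\varepsilon+\ln\ln d)$ steps.

**Ergodic Sources.** For a stationary ergodic source, $\iota/d$ converges in probability by the Shannon–McMillan theorem. Since $\mathbb P(\iota>d+s)\le n^{-s}$, it follows that $V=o(d^2)$. The two-step guarantee applies without any mixing assumption.

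**Gibbs Measures.** Let $\mu_\beta\propto e^{-\beta\Phi}$ for any $\Phi$ with $|\Phi|\le d$. Then

$$
\int_0^{\beta_0}\operatorname{Var}_\beta(\Phi)\,d\beta=\mathbb E_0\Phi-\mathbb E_{\beta_0}\Phi\le2d .
$$

Thus $V\le C\beta_0^2d/\gamma$ for all $\beta\in[0,\beta_0]$ outside a set of measure $\gamma$. For those $\beta$, and fixed $\beta_0$ and $\gamma$, total error $\varepsilon\le1$ takes $O(\sqrt d/\varepsilon)$ steps. This includes spin glasses at low temperature.

## 6 Conclusion

Once the rate matrix may couple a bounded number of scattered tokens, dependence among tokens no longer forces a factorized decoder to take many steps for a given error per token. What remains is the fluctuation of the log-likelihood and a locality cost of order $1/(K\sqrt b)$. Both terms are necessary in the worst case, even for learned matrices, and a random permutation with a fitted schedule attains them. Appendix D states the limits of these results.

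# Appendices

## A Proof of Local Accessibility

### A.1 Proof of Lemmas

*Proof of Lemma 4.2.* Fix $x$ with $\mu(x)>0$, and let $z$ be its scrambled image. Its posterior probability is $\mu(x)/\mathbb P(Z_M=z_M\mid A)$.

For $U\subseteq[J]$, write $B_U=\bigcup_{j\in U}B_j$. Group the sequences $x'$ by the set $U$ of blocks on which they agree with $x$. By (1) and the independence of the permutations,

$$
\mathbb E_\pi\,\mathbb P(Z_M=z_M\mid A)\le\sum_{U\subseteq[J]}\mu(x_{B_U})\,n^{-\sum_{j\notin U}N_j}, \tag{3}
$$

where $\mu(x_S)$ is the marginal probability of $x_S$. Divide by $\mu(x)=n^{-\sum_jL_j}$. The right side becomes at most

$$
n^{\sum_j(L_j-N_j)_+}\,\Psi(x),\qquad \Psi(x)=\sum_{U}\mu(x_{B_U})\,n^{\sum_{j\in U}L_j}.
$$

By Jensen's inequality, it remains to show that $\mathbb E[\mathbf 1_E\log\Psi(X)]\le J$.

Define the conditionals of $\mu$ arbitrarily at prefixes of probability zero. For any $S\subseteq[d]$,

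$$
\mathbb E\big[\mu(X_S)\,n^{\sum_{i\in S}\ell_i}\big]\le\sum_{x\in[n]^d}\mu(x_S)\prod_{i\notin S}\mu(x_i\mid x_{<i})=1 .
$$

For the equality, fix $x_S$, sum out the other coordinates in decreasing order of $i$, and then sum over $x_S$. Hence $\mathbb E\Psi\le2^J$. The term $U=\emptyset$ shows that $\Psi\ge1$. Therefore $\mathbb E[\mathbf 1_E\log\Psi]\le\mathbb E\log\Psi\le J\log2\le J$. ∎

For $b=d$, the sum in (3) has two terms, and we obtain the sharper bound

$$
\mathbb E\Big[\log\frac1{p(X\mid Z_M,A)}\ \Big|\ X\Big]\le\log\big(1+n^{\iota-|M|}\big). \tag{4}
$$

**Lemma A.1.** *For $s\ge0$, we have $\mathbb P(\ell_i>1+s\mid X_{<i})\le2^{-s}$. Moreover, $\mathbb E[\ell_i^2\mid X_{<i}]\le9$ and $\mathbb E\ell_i^4\le C$. For the random partition,*

$$
\mathbb EL_1=bh,\qquad\operatorname{Var}L_1\le b^2V/d^2+9b .
$$

*Proof.* Tokens of conditional probability below $n^{-1-s}$ have total mass at most $n^{-s}\le2^{-s}$. Integrating this tail gives the moment bounds, since $1+2/\ln2+2/\ln^22<9$.

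Given $X$, the variable $L_1$ is a sum of $b$ samples without replacement from $(\ell_i)$. Its conditional mean is $b\iota/d$, and its conditional variance is at most $(b/d)\sum_i\ell_i^2$. Apply the law of total variance. ∎

### A.2 Proof of the Theorem

Define $G(t)=H(Z_{M_t}\mid M_t,A)$. Since $Z$ is a bijective image of $X$,

$$
H(X\mid Y_t,A)=H(X)-G(t).
$$

The expected divergence of the law of $Y_t$ from $\nu_t^{\otimes d}$ is $td-G(t)$. The two quantities agree at $t=h$.

Let $N\sim\operatorname{Bin}(b,t)$ be independent of $L_1$. Lemma 4.2 gives

$$
H(X\mid Y_t,A)\le J\,\mathbb E(L_1-N)_++J. \tag{5}
$$

At $t=h$, the variable $L_1-N$ is centered. By Lemma A.1,

$$
\mathbb E(L_1-N)_+=\tfrac12\mathbb E|L_1-N|\le\tfrac12\sqrt{b^2V/d^2+9b+b/4}\le\frac{b\sqrt V}{2d}+2\sqrt b .
$$

Substitute this into (5) and use $J\le d/\sqrt b$. ∎

## B Proof of Few-Step Generation

For an event $E$, let $H(X\mid O;E)$ denote conditional entropy under the law conditioned on $E$. Since cross-entropy dominates entropy,

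$$
\mathbb P(E)\,H(X\mid O;E)\le\mathbb E\Big[\mathbf 1_E\log\frac1{p(X\mid O)}\Big]. \tag{6}
$$

### B.1 Proof of Lemmas

The first lemma restates the information curve identity of [4, 5, 6].

**Lemma B.1.** *Let $g=G'/d$. There is a random variable $\tau\in[0,1]$ with $\mathbb P(\tau>t)=g(t)$ for $0\le t<1$. It satisfies $\mathbb E\tau=h$ and $d\,\mathbb E(\tau-t)_+=H(X\mid Y_t,A)$. For every schedule,*

$$
\mathbb E_A\operatorname{Gap}=d\sum_k(t_k-t_{k-1})\,g(t_{k-1})-H(X)=d\,\mathbb E[\tau^+-\tau], \tag{7}
$$

*where $\tau^+=\min\{t_k:t_k\ge\tau\}$.*

*Proof.* Differentiating in each inclusion probability gives

$$
G'(t)=\sum_iH\big(Z_i\mid Z_{M_t\setminus\{i\}},M_t,A\big).
$$

Each term lies in $[0,1]$ and is nonincreasing in $t$, so $\tau$ exists. Integrating $g$ gives the two formulas for expectations.

The masks are independent across positions and independent of $Z$, so their entropies cancel in each total correlation. Position $i$ is revealed in step $k$ with probability $t_k-t_{k-1}$, independently of the other masks. The expected total correlation of step $k$ is therefore

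$$
(t_k-t_{k-1})G'(t_{k-1})-\big(G(t_k)-G(t_{k-1})\big).
$$

Summing gives the first equality in (7). The second follows from $\tau^+=\sum_k(t_k-t_{k-1})\mathbf 1\{\tau>t_{k-1}\}$. ∎

**Lemma B.2.** *There is an absolute constant $C_0$ such that, for $\delta=C_0\sqrt{\ln(2b)/b}$ and $0\le r<1-2\delta$,*

$$
g(r+2\delta)\le\mathbb P(\iota>rd)+C\delta .
$$

*Proof.* Let $E=\{\iota\le rd\}$ and $N_j=|M_{r+\delta}\cap B_j|$. We first show that

$$
\mathbb E\Big[\mathbf 1_E\sum_j(L_j-N_j)_+\Big]\le CJ. \tag{8}
$$

Let $\mathcal B=\{\sum_i\ell_i^2>10d\}$. By Lemma A.1, the martingale sum $\sum_i(\ell_i^2-\mathbb E[\ell_i^2\mid X_{<i}])$ has variance at most $Cd$, and it exceeds $d$ on $\mathcal B$. Hence $\mathbb P(\mathcal B)\le C/d$. On $E$, the sum in (8) is at most $\iota\le d$, so $E\cap\mathcal B$ contributes at most $C$.

Put $T=1+\log_2b$, $\ell_i'=\min(\ell_i,T)$ and $L_j'=\sum_{i\in B_j}\ell_i'$. Lemma A.1 gives $\mathbb E(\ell_i-\ell_i')\le2/b$. Replacing each $L_j$ by $L_j'$ therefore costs at most $2J$ in total.

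Let $\theta=\alpha\sqrt{\ln(2b)/b}$, where the absolute constant $\alpha>0$ is small enough that $\theta T\le1$ for all $b$. Set $C_0=11\alpha+1/\alpha$. Condition on a value of $X$ in $E\setminus\mathcal B$. Let $\xi=\ell'_I-\beta$, where $I$ is uniform on $[d]$ and $\beta$ is an independent Bernoulli variable with mean $r+\delta$. Then

$$
|\theta\xi|\le1,\qquad\mathbb E\xi\le-\delta,\qquad\mathbb E\xi^2\le11 .
$$

A continuous convex function of a sample sum has no larger expectation without replacement than with replacement [21, Theorem 4]. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E\,e^{\theta(L_j'-N_j)}\le(\mathbb Ee^{\theta\xi})^b\le e^{b(11\theta^2-\theta\delta)}=\frac1{2b}.
$$

Thus $\mathbb E(L_j'-N_j)_+\le1/(2b\theta)\le C$, which proves (8).

By (6), (8) and Lemma 4.2, we have $\mathbb P(E)H(X\mid Y_{r+\delta},A;E)\le CJ$. The increment $G(r+2\delta)-G(r+\delta)$ is the entropy of the newly shown symbols, given $Y_{r+\delta}$, both masks and $A$. Their expected number is $\delta d$, also conditionally on $E^c$. Conditioning on $\mathbf 1_E$ and using the monotonicity of $g$ gives

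$$
\delta d\,g(r+2\delta)\le G(r+2\delta)-G(r+\delta)\le1+CJ+\delta d\,\mathbb P(E^c).
$$

Divide by $\delta d$ and note that $1/(b\delta)\le C\delta$. ∎

The last lemma is a one-sided version of Pierce's quantization bound (see [22]).

**Lemma B.3.** *Let $\tau\in[0,1]$ have variance at most $s^2$, where $s\ge s_0$ and $0<s_0\le1$. If $K\ge C\ln\ln(16/s_0)$, then some $K$-step schedule satisfies $\mathbb E[\tau^+-\tau]\le Cs/K$. The schedule depends only on $\mathbb E\tau$, $s$, $s_0$ and $K$.*

*Proof.* For $0<\eta\le1$, define $x_0=0$ and $x_{i+1}=x_i+\eta(1+x_i^2)$. Stop at the first index $I$ with $x_I\ge1/s_0$. Use the points $\mathbb E\tau\pm sx_i$, clipped to $[0,1]$. They include $0$ and $1$.

Put $\xi=(\tau-\mathbb E\tau)/s$. The variable $\tau$ lies between consecutive points at distance at most $s\eta(1+\xi^2)$. Hence $\mathbb E[\tau^+-\tau]\le2s\eta$.

At most $1+1/\eta$ of the $x_i$ lie in $[0,1)$, and at most $1+2^{-j}/\eta$ lie in $[2^j,2^{j+1})$. So at most $C/\eta$ lie below $2/\eta$. From there on, $\eta x_{i+1}\ge(\eta x_i)^2$ gives doubly exponential growth. Consequently

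$$
2I+1\le C_1/\eta+C_1\ln\ln(16/s_0)
$$

for an absolute constant $C_1$. Take $\eta=2C_1/K$, and repeat points if there are fewer than $K$. ∎

### B.2 Proof of Theorem 4.3

**(a)** Let $u=\min(\iota,d)$, and take levels $r_k$ attaining $\mathcal R_K(u)$. They exist because $u$ has finite support. Let $\kappa$ be the least $k$ with $r_k\ge u$. For $k\ge1$, set $t_k=\min(1,r_k/d+2\delta)$.

If $k\ge2$ and $t_{k-1}<1$, Lemma B.2 gives $g(t_{k-1})\le\mathbb P(\kappa\ge k)+C\delta$. This inequality is trivial for $k=1$, and the terms of (7) with $t_{k-1}=1$ vanish. Since $H(X)\ge\mathbb Eu$,

$$
\mathbb E_A\operatorname{Gap}\le d\,\mathbb Et_\kappa+C\delta d-H(X)\le\mathbb E[r_\kappa-u]+(C+2)\delta d .
$$

**(b)** Each probability of $\operatorname{Bin}(b,t)$ integrates over $t\in[0,1]$ to $1/(b+1)$. By convexity, for $y\ge0$,

$$
\sum_{c=0}^\infty(y-c)_+\le\int_{-1/2}^\infty(y-x)_+\,dx=\tfrac12\big(y+\tfrac12\big)^2. \tag{9}
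$$

Combining (5), (9), and Lemmas A.1 and B.1,

$$
\mathbb E\tau^2=2\int_0^1\mathbb E(\tau-t)_+\,dt\le\frac{\mathbb E(L_1+\frac12)^2}{b^2}+\frac2b\le h^2+\frac V{d^2}+\frac{13}b .
$$

Since $\mathbb E\tau=h$, Lemma B.3 applies with $s^2=V/d^2+13/b$ and $s_0=1/b$. Equation (7) gives the claim. ∎

### B.3 Proof of Theorem 4.4

Let $O_c$ consist of $A$ and the first $c$ symbols of $Z$ in the random order. For $c<d$, let $g_c\in[0,1]$ be the entropy of the next symbol given $O_c$. By exchangeability of the order, every later symbol also has entropy $g_c$ given $O_c$. In particular, $g_c$ is nonincreasing.

Define $\tau\in\{0,\dots,d\}$ by $\mathbb P(\tau>c)=g_c$. The chain rule gives $\mathbb E\tau=H(X)$, $\mathbb E(\tau-c)_+=H(X\mid O_c)$, and

$$
\mathbb E_A\operatorname{Gap}=\sum_k(c_k-c_{k-1})\,g_{c_{k-1}}-H(X)=\mathbb E[\tau^+-\tau],
$$

where now $\tau^+=\min\{c_k:c_k\ge\tau\}$.

**(a)** Let $E=\{\iota\le r\}$ and $r+2\log d\le c<d$. By (4),

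$$
\mathbb E\Big[\mathbf 1_E\ln\frac1{p(X\mid O_c)}\Big]\le d^{-2}.
$$

Put $q=\mathbb P(E^c\mid O_c)$. On $E$, we have $q\le1-p(X\mid O_c)\le\ln(1/p(X\mid O_c))$. Thus $\mathbb E[q(1-q)]=\mathbb E[\mathbf 1_Eq]\le d^{-2}$. Binary entropy is at most $2\sqrt{q(1-q)}$, so $H(\mathbf 1_E\mid O_c)\le2/d$. Conditioning on $\mathbf 1_E$ and using (6) gives

$$
g_c\le\mathbb P(\iota>r)+4/d .
$$

Take $u$, $r_k$ and $\kappa$ as in Section B.2, and set $c_k=\min(d,\lceil r_k+2\log d\rceil)$. The same summation gives

$$
\mathbb E_A\operatorname{Gap}\le\mathbb Ec_\kappa+4-H(X)\le\mathcal R_K(\mu)+2\log d+5 .
$$

**(b)** We have $\log(1+n^y)\le y_++2^{-|y|}/\ln2$ for real $y$. Summing (4) over $c$ and using (9),

$$
\tfrac12\mathbb E[\tau(\tau+1)]=\sum_{c\ge0}\mathbb E(\tau-c)_+\le\tfrac12\mathbb E\big(\iota+\tfrac12\big)^2+6 .
$$

Since $\mathbb E\tau=\mathbb E\iota$, this gives $\operatorname{Var}\tau\le V+13$. Apply Lemma B.3 to $\tau/d$, with $s=\sqrt{V+13}/d$ and $s_0=1/d$. Set $c_k=\lfloor dt_k\rfloor$. Because $\tau$ is an integer, rounding the points down does not increase $\tau^+$. ∎

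## C Proof of Optimality

### C.1 Proof of Lemmas

**Lemma C.1.** *For any finitely valued random variable $\kappa$ defined jointly with the forward path,*

$$
\operatorname{Gap}(\mu,F)\ge\sum_k\operatorname{TC}(Y^k\mid Y^{k-1},\kappa)-H(\kappa).
$$

*In particular, $\operatorname{Gap}(\sum_l\lambda_l\mu_l,F)\ge\sum_l\lambda_l\operatorname{Gap}(\mu_l,F)-H(\lambda)$.*

*Proof.* Conditioning on $\kappa$ cannot increase $H(Y^k_j\mid Y^{k-1})$. The reversed path is Markov, so

$$
\sum_kH(Y^k\mid Y^{k-1})=H(Y^1,\dots,Y^K)\le H(\kappa)+\sum_kH(Y^k\mid Y^{k-1},\kappa).
$$

This proves the first claim. For the second, let $\kappa$ be the index of the component. ∎

For the next lemma, put $w=\log(2Kmd)$. Fix disjoint sets $S,P\subseteq[d]$ and an integer $u$ with $w\le u\le|S|$. Run $F$ on a *uniform* sequence $X$, and define

$$
D_k=|S|+\log p(X_S\mid Y^k,X_P),\qquad\kappa=\min\{k:D_k>u-w\}.
$$

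Since $D_0=0$ and $D_K=|S|$, we have $1\le\kappa\le K$.

Let $\pi$ be an independent uniform permutation of $[n]^S$. Let $\Gamma$ be the first $\rho=|S|-u$ symbols of $\pi(X_S)$, and put $\omega=(\pi,\Gamma,X_P)$. The law $\mu_\omega$ of $X$ given $\omega$ is uniform on a set of $n^{u+d-|S|-|P|}$ sequences.

**Lemma C.2 (Hidden Code).** $\ \mathbb E\operatorname{Gap}(\mu_\omega,F)\ge\mathbb ED_\kappa-u-\log K-2.$

*Proof.* Write $Y'=Y^\kappa$ and $W=(\kappa,Y^{\kappa-1},X_P)$. Given $\omega$, the path is that of $F$ run on $\mu_\omega$. Apply Lemma C.1 given $\omega$, and keep only the event $\kappa=k$ in the $k$-th term. Total correlation is nonnegative, so

$$
\begin{aligned}
\mathbb E\operatorname{Gap}(\mu_\omega,F)+\log K&\ge\operatorname{TC}(Y'\mid W,\pi,\Gamma)-\operatorname{TC}(Y'\mid W,\pi)\\
&=I(\Gamma;Y'\mid W,\pi)-\sum_jI(\Gamma;Y_j'\mid W,\pi).
\end{aligned} \tag{10}
$$

Fix $j$, and let $O=(W,Y_j')$. Consider a value $o=(k,y,x_P,y')$. If $\mathbb P(X_S=x,O=o)>0$, then $D_{k-1}\le u-w$ at $(x,y,x_P)$. Therefore

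$$
\mathbb P(X_S=x,O=o)\le n^{-\rho-w}\,\mathbb P(Y^{k-1}=y,X_P=x_P).
$$

Summing over $o$,

$$
\mathbb E\,p(X_S\mid O)\le\sum_o\max_x\mathbb P(X_S=x,O=o)\le Km\,n^{-\rho-w}=\frac{n^{-\rho}}{2d}.
$$

The permutation $\pi$ is independent of $(X,O)$ and satisfies the collision bound (1). Hence $\mathbb E\,p(\Gamma\mid O,\pi)\le n^{-\rho}+\mathbb E\,p(X_S\mid O)$. Jensen's inequality gives

$$
H(\Gamma\mid O,\pi)\ge\rho-\log\Big(1+\frac1{2d}\Big)\ge\rho-\frac1d .
$$

Since $H(\Gamma)\le\rho$, the sum subtracted in (10) is at most one. Also $H(\Gamma\mid W,\pi)\ge\rho-1$. Finally, bounding entropy by cross-entropy,

$$
H(\Gamma\mid W,\pi,Y')\le H(X_S\mid\kappa,Y^\kappa,X_P)\le|S|-\mathbb ED_\kappa .
$$

Substituting these three bounds into (10) proves the lemma. ∎

**Lemma C.3.** *Consider $K$-step processes with alphabet size $m$.*

*(i) Suppose $|\mathfrak F|\le2^\Lambda$, and let $\varphi:\mathfrak F\to[0,Kd\log m]$ be a random function. Take $N=\lceil(\Lambda+2)(Kd\log m)^2\rceil$ independent copies of it. With probability at least $3/4$, their average is at least $\mathbb E\varphi(F)-1$ for all $F\in\mathfrak F$.*

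*(ii) There is a family of at most $2^{(dKm)^C}$ $b$-local processes such that every $b$-local $F$ has a counterpart $F'$ in the family with $|\operatorname{Gap}(\mu,F)-\operatorname{Gap}(\mu,F')|\le1$ for all $\mu$.*

Every gap lies in $[0,Kd\log m]$, so (i) applies to gaps and to their averages.

*Proof.* (i) By Hoeffding's inequality [21], each $F$ fails with probability at most $e^{-2(\Lambda+2)}$. Take a union bound.

(ii) Let $1/\gamma$ be an integer. Round each row of each kernel to a probability vector with entries in $(\gamma/m)\mathbb Z$, moving it by at most $\gamma$ in total variation. This leaves at most $d^d(1+m/\gamma)^{Kdm^2}$ processes. By coupling, the path law moves by at most $\zeta=Kd\gamma$, for every $\mu$.

The gap is a signed sum of at most $2K(d+1)$ entropies, each of a variable with at most $m^{2d}$ values. By Fano's inequality, each changes by at most $2d\zeta\log m+2\sqrt\zeta$. Take $1/\gamma$ to be a sufficiently large fixed power of $dKm$. ∎

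### C.2 Proof of Theorem 4.5

By Lemma C.3(ii), it suffices to treat a finite family. If $\lceil w\rceil>d$, then $\Delta\ge d$ and the uniform distribution works. Otherwise, let $\lambda$ be the law of $u$, and put $u'=\max(u,\lceil w\rceil)$. Let $\mu^{(u)}$ be the random distribution of Lemma C.2 with $S=[d]$, $P=\emptyset$ and parameter $u'$.

Fix $F$, and draw $u$ independently of the path started from the uniform sequence. Let $r_k$ be $D_k+w$ clipped to $[0,d]$. These $K$ levels are independent of $u$, and $r_K=d$. By the definition of $\kappa$, we have $u\le r_\kappa\le D_\kappa+w$. Conditioning on the path and sorting the levels gives $\mathbb E[D_\kappa+w-u]\ge\mathcal R_K(u)$. Since $u'\le u+w+1$, Lemma C.2 yields

$$
\mathbb E\sum_u\lambda(u)\operatorname{Gap}(\mu^{(u)},F)\ge\mathcal R_K(u)-2w-\log K-3 .
$$

Apply Lemma C.3(i) to the sum on the left, and fix copies $(\mu^{(u)}_l)_u$, $l\le N$, for which its conclusion holds. Set

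$$
\mu=\frac1N\sum_{l,u}\lambda(u)\,\mu_l^{(u)} .
$$

The mixing weights have entropy at most $\log((d+1)N)\le C\Delta$. By Lemma C.1, $\operatorname{Gap}(\mu,F)\ge\mathcal R_K(u)-C\Delta$ for all $F\in\mathfrak F$.

Couple $X\sim\mu$ with $u$ through this mixture. We have $\mu(X)\ge\lambda(u)n^{-u'}/N$, and $\lambda(u)\ge1/(d(d+1))$ except with probability $1/d$. In the other direction, $\mathbb E[\mu(X)n^{u'}]\le1$, because each component is uniform on $n^{u'}$ points. So $\iota\ge u'-\log d$ except with probability $1/d$. Thus $\mathbb P(|\iota-u|>C\Delta)\le2/d$.

Finally, raise the optimal levels for $u$ by $C\Delta$ and cap them at $d$. Using these levels for $\min(\iota,d)$ shows that $\mathcal R_K(\mu)\le\mathcal R_K(u)+2C\Delta+2$. ∎

### C.3 Proof of Theorem 4.6

**A random instance of fixed entropy.** Put $a=1/(8\sqrt b)$ and $h_0=\lfloor(\frac12-a)d\rfloor$. Draw $v$ uniformly from $[0,a]$, and draw independent uniform labels $U_1,\dots,U_d\in[0,1]$. Set

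$$
S=\{i:U_i>1-a\},\qquad P=\{i:U_i\le\tfrac12+v\},\qquad u=h_0-d+|S|+|P| .
$$

The sets $S$ and $P$ are disjoint. Call the draw *valid* if $w\le u\le|S|$. For a valid draw, let $\tilde\mu$ be the distribution $\mu_\omega$ of Lemma C.2. Otherwise, fix the first $d-h_0$ tokens at uniformly random values, and let $\tilde\mu$ be uniform on the remaining tokens.

In both cases $\tilde\mu$ is uniform on $n^{h_0}$ points, and its average is uniform on $[n]^d$. Each fixed sequence therefore lies in its support with probability $n^{h_0-d}$.

**Blocks respond slowly to $v$.** Fix a $b$-local $F$, and let $f_k(v)=\mathbb E[D_k\mid v]/d$. Under the uniform input the blocks are independent, so

$$
D_k=\sum_j\Big(|S\cap B_j|+\log p\big(X_{S\cap B_j}\mid Y_j^k,X_{P\cap B_j}\big)\Big). \tag{11}
$$

Given $S$ and $P$, the mean of the $j$-th term is

$$
\psi_j=I(X_{S\cap B_j};Y_j^k\mid X_{P\cap B_j})\in[0,|S\cap B_j|].
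$$

By data processing, $0=f_0\le f_1\le\dots\le f_K=a$.

Given $S$ and $v$, each position outside $S$ belongs to $P$ independently with probability $q=(\frac12+v)/(1-a)\in[\frac12,\frac57]$. Differentiating this product measure and applying Cauchy–Schwarz,

$$
\Big|\frac{\partial}{\partial q}\mathbb E[\psi_j\mid S]\Big|=\frac{\big|\operatorname{Cov}(\psi_j,|P\cap B_j|\mid S)\big|}{q(1-q)}\le\frac{|S\cap B_j|}2\sqrt{\frac b{q(1-q)}} .
$$

We have $q(1-q)\ge10/49$, $\partial q/\partial v\le8/7$ and $\mathbb E|S|=ad$. It follows that $|f_k'|\le2a\sqrt b=1/4$.

Each $f_k:[0,a]\to[0,a]$ thus has a unique fixed point $v_k$, and $0=v_0\le\dots\le v_K=a$. For $v_{k-1}<v<v_k$,

$$
f_{k-1}(v)-v\le-\tfrac34(v-v_{k-1}),\qquad f_k(v)-v\ge\tfrac34(v_k-v). \tag{12}
$$

**The average gap.** Given $v$, the terms of (11) are independent. Each has second moment at most $Cb^2$, because the surprisal of a variable with at most $n^b$ values exceeds $b+s$ with probability at most $2^{-s}$. Hence $\operatorname{Var}(D_k\mid v)\le Cb^2d$. Also $\mathbb E[u\mid v]=vd+O(1)$, the variables $u$ and $|S|$ have conditional variance at most $d$, and $w=o(d)$.

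Fix $\epsilon>0$, and suppose $v_{k-1}+\epsilon\le v\le v_k-\epsilon$. By (12), the ordering of the functions $f_k$, and Chebyshev's inequality, the following hold with probability $1-o(1)$, uniformly in $v$ and $F$:

- the draw is valid;
- $\kappa=k$;
- $D_\kappa-u\ge\frac34(v_k-v)d-\epsilon d$.

On every valid draw, $D_\kappa-u\ge-w$. On invalid draws the gap is nonnegative. Integrating Lemma C.2 over $v$ therefore gives

$$
\mathbb E\operatorname{Gap}(\tilde\mu,F)\ge\frac{3d}{8a}\sum_{k=1}^K(v_k-v_{k-1})^2-CK\epsilon d-o(d).
$$

The sum is at least $a^2/K$. Since $\epsilon$ is arbitrary, uniformly in $F$,

$$
\mathbb E\operatorname{Gap}(\tilde\mu,F)\ge\frac{3d}{64K\sqrt b}-o(d).
$$

**One set for all processes.** Apply Lemma C.3(i) to the family of Lemma C.3(ii). This uses $N=e^{o(d)}$ independent copies of $\tilde\mu$. Two of their supports intersect with probability at most $n^d\cdot n^{2(h_0-d)}\le n^{-2ad}$. Hence all the supports are disjoint with probability $1-o(1)$.

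Fix copies with disjoint supports for which the conclusion of Lemma C.3(i) holds. Their equal mixture $\mu$ is uniform on the union of the supports. By Lemmas C.1 and C.3, every $b$-local $F$ satisfies

$$
\operatorname{Gap}(\mu,F)\ge\frac{3d}{64K\sqrt b}-o(d)-\log N-2 .
$$

Since $3/64>1/22$, the theorem follows. ∎

## D Limitations

The upper bounds count calls to an exact denoiser, as in [4, 5]. After scrambling, the denoiser must solve a decoding problem, which may be computationally hard even when $\mu$ is simple. We make no claim that it can be learned or evaluated efficiently, and we report no experiments. Scrambling also does not help every distribution: a product distribution has zero gap under ordinary masking, although its varentropy can be of order $d$.

The lower bounds are worst-case statements about the ELBO of Markov forward processes. They do not bound the divergence of the final sample from below, and they do not cover non-Markovian encoders such as those of [10]. For $2\le K<C\ln\ln(16b)$, the upper and lower bounds on $e_K(b)$ differ by a factor of at most $O(\ln(2b))$.
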